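\documentclass[journal,10pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}{\bar n_S}
\newcommand{\nb}{\bar n_B}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Fock Pulses Achieve the Sparse Covert Capacity of Bosonic Channels at Large Integer Brightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse covert transmitter sends pulses of fixed mean photon number $\ns$ in about $\sqrt n$ of $n$ modes. Tan, Anderson, Bullock, and Bash found the least detectable pulse for the lossy thermal-noise bosonic channel and compared two communication schemes. We optimize over all sparse codes, including those with entangled codewords and joint measurements. We assume relative-entropy covertness, an unlimited classical key, and no entanglement assistance. For every integer $\ns=k\ge2$ above an explicit channel-dependent threshold, we determine the covert capacity exactly: on-off keying of the $k$-photon Fock state with photon counting achieves it. At low enough noise this covers all $k\ge2$. In contrast, on-off keying of single photons never achieves capacity. We also determine the capacity of classical light at every $\ns$, and show that nonclassical light beats it by a factor exponential in $\ns$ as $\ns\to\infty$. Finally, sparse signaling always falls short of the unrestricted covert capacity. As $\ns\to0$, the fraction lost is quadratic in $\ns$, and we find its coefficient. The main tool is an output-entropy inequality for multimode superpositions of Fock states, proved by hypercontractivity.
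\end{abstract}

\section{Introduction}

The square-root law limits covert communication over $n$ uses of a noisy channel to $\mathcal O(\sqrt n)$ nats \cite{bash13,bash15}. For the lossy thermal-noise bosonic channel, the optimal coefficient $L_0$ of $\sqrt n$ is known \cite{bullock20,gagatsos20}. The codes of \cite{gagatsos20} are \emph{diffuse}: every mode carries a vanishing amount of energy. Transmitters with finite resolution instead use \emph{sparse} signaling, in which a few modes carry pulses of fixed mean photon number, or brightness, $\ns$ \cite{tahmasbi21,fessatidis26,tan26}.

Tan, Anderson, Bullock, and Bash \cite{tan26} expressed the detectability of a pulse through its binomial moments. They showed that a mixture of two consecutive Fock states minimizes it. For $\ns\le1$, they compared this input with a Gaussian coherent-state code and found that neither dominates. This leaves open the best throughput $L(\ns)\sqrt n$ of an arbitrary sparse code. We prove three results about it.
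\begin{itemize}
\item At every integer brightness $k\ge2$ above an explicit threshold, the least detectable pulse $\ket k$ achieves $L(k)$ exactly, and the receiver only needs to count photons (Theorem~\ref{thm:exact}).
\item We find the capacity $\Lcl(\ns)$ of classical light in closed form. The ratio $L/\Lcl$ grows exponentially as $\ns\to\infty$, at a rate that we determine (Theorem~\ref{thm:classical}). Without the sparsity constraint there is no such advantage, since coherent states achieve $L_0$.
\item We have $L(\ns)<L_0$ for all $\ns>0$, and we find the leading term of the loss as $\ns\to0$. For $\ns\le1$, single-photon on-off keying is strictly suboptimal, although it is optimally covert (Theorem~\ref{thm:dim}).
\end{itemize}

For memoryless classical and classical-quantum channels, covert capacity is typically a maximal ratio of the receiver's relative entropy to the square root of the adversary's $\chi^2$-divergence \cite{bloch16,wang16,wang16cq}. On-off keying was recently shown to be optimal for classical noncoherent Rayleigh fading \cite{fading26}. Our difficulty is that pulses can be superposed and entangled, which can lower the receiver's output entropy. The minimum-output-entropy theorem \cite{ghg15,mari14} and its refinement for given second moments \cite{adesso26} are tight at Gaussian inputs, whereas we need a bound that is tight at a Fock state. Splitting a superposition into its components, in the manner of \cite{linden06}, costs an entropy of order $\epsilon\ln(1/\epsilon)$ per pulse when a weight $\epsilon$ is moved away from $\ket k$. Detectability grows only linearly in $\epsilon$, so that estimate cannot give exact optimality. We remove the logarithm using Weissler's hypercontractive inequality on the circle \cite{weissler80}. For dim pulses we prove a second inequality, which bounds the entropy produced by antibunched light. It is a stability estimate, in the spirit of those for the Wehrl entropy \cite{frank23}.

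Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} proves the exact capacity result. Section~\ref{sec:impact} treats classical light and dim pulses, and Section~\ref{sec:conclusion} lists what remains open. The appendices prove the lemmas.

\section{Preliminaries}
\label{sec:prelim}

\subsection{System Model}

We use the communication channel of \cite{tan26}. A beam splitter of transmittance $\eta\in(0,1)$ mixes Alice's mode with a thermal state $\hat\rho_{\rm th}(\nb)$, where $\nb>0$. Bob receives the transmitted output through a channel that we denote by $\cB$. The adversary Willie receives the other output. All logarithms are natural. Put
\begin{align}
\nu=(1-\eta)\nb,\qquad t=\frac{\eta}{1+\nu},\qquad
\beta=\eta\ln\Big(1+\frac1\nu\Big),\qquad
g=\frac{1-\eta}{\sqrt{\eta\nb(1+\eta\nb)}}.
\end{align}
A vacuum input gives Bob the state $\hat\tau=\hat\rho_{\rm th}(\nu)$ and Willie the state $\hat\rho_{\rm th}(\eta\nb)$.

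A Fock input $\ket a$ gives Fock-diagonal outputs. We write $P(\ell|a)$ and $Q(\ell|a)$ for the laws of Bob's and Willie's photon counts, which are explicit \cite[Lemma~1]{tan26}. Let
\begin{align}
\lambda_\ell=Q(\ell|0),\qquad S_a=H\big(P(\cdot|a)\big),\qquad D_a=D\big(P(\cdot|a)\,\big\|\,P(\cdot|0)\big).
\end{align}
Let $\hat N$ be the total photon number and $S$ the von Neumann entropy. Since $\ln\hat\tau$ is affine in the photon number, every $m$-mode state $\hat\rho$ of finite energy satisfies
\begin{align}
\label{eq:identity}
D\big(\cB^{\otimes m}(\hat\rho)\,\big\|\,\hat\tau^{\otimes m}\big)
=\beta\tr[\hat N\hat\rho]+mS_0-S\big(\cB^{\otimes m}(\hat\rho)\big).
\end{align}
In particular, $D_a=\beta a+S_0-S_a$.

We also use the standard factorization $\cB=\cA\circ\mathcal L$; see \cite{mari14}. Here $\mathcal L$ is the pure-loss channel of transmittance $t$, which keeps each photon independently with probability $t$. The channel $\cA$ is the quantum-limited amplifier of gain $1+\nu$. Given $j$ input photons, its output count $\ell$ has the generating function
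\begin{align}
\label{eq:pgf}
\E[z^\ell]=z^j(1+\nu-\nu z)^{-j-1}.
\end{align}

\subsection{Covertness Criterion}

Alice holds a message drawn uniformly from $\cM$. She shares with Bob an independent classical key of unrestricted size, but no entanglement. Let $\hat\rho_W^n$ be Willie's state, averaged over the message and the key. For a fixed $\delta>0$, we call the code \emph{covert} if
\begin{align}
\label{eq:covert}
D\big(\hat\rho_W^n\,\big\|\,\hat\rho_{\rm th}(\eta\nb)^{\otimes n}\big)\le\delta.
\end{align}
This is the criterion of \cite{tan26} with $\delta=\delta_{\rm QRE}$, except that $\hat\rho_W^n$ need not be a product state.

For a law $p$ on $\{0,1,\dots\}$, let $\mu_y(p)=\sum_ap(a)\binom ay$ and $Q_p=\sum_ap(a)Q(\cdot|a)$. We rely on the identity \cite[Lemma~3]{tan26}
\begin{align}
\label{eq:C}
C(p):=\sum_{\ell\ge0}\frac{(Q_p(\ell)-\lambda_\ell)^2}{\lambda_\ell}=\sum_{y\ge1}g^{2y}\mu_y(p)^2.
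\end{align}
It is proved there for finitely supported $p$. Adding $1$ turns both sides into quadratic forms in $p$ with nonnegative coefficients, so it extends to all $p$ by monotone convergence. By \cite[Th.~1 and Lemma~4]{tan26}, the law of mean $\ns$ on $\{\lfloor\ns\rfloor,\lfloor\ns\rfloor+1\}$ minimizes $C$ among laws of that mean. We call the minimum $C^*(\ns)$. For integer $k$,
\begin{align}
C^*(k)=\sum_{y=1}^kg^{2y}\binom ky^2.
\end{align}

\subsection{Sparse Signaling}

\begin{definition}[Sparse code]
A sparse code assigns to each message and key a set $\cJ\subseteq\{1,\dots,n\}$ of active modes and a codeword $\hat\rho$. The codeword is an arbitrary joint state on $\cJ$ and vacuum elsewhere. The code has \emph{brightness} $\ns>0$ if
$\E\tr[\hat N\hat\rho]=\ns\,\E|\cJ|$,
where the expectations are over the message and the key. Bob may use any key-dependent joint measurement.
\end{definition}

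Both communication schemes of \cite{tan26} are of this form. For a multimode state, we write $p_i$ for the photon-number law of mode $i$. The \emph{pulse law} of a code is $\E[\sum_{i\in\cJ}p_i]/\E|\cJ|$. Its mean is $\ns$.

\begin{definition}[Sparse covert capacity]
A sequence of codes is \emph{reliable} if its average error probability vanishes. Its \emph{rate} is $\liminf_n n^{-1/2}\ln|\cM|$. The capacity $L(\ns)$ is the supremum of the rates of reliable covert sequences of brightness $\ns$. The capacity $\Lcl(\ns)$ is defined likewise, with every codeword required to be a mixture of multimode coherent states.
\end{definition}

In this normalization, the unrestricted covert capacity \cite[Th.~1]{gagatsos20} is $L_0=\sqrt{2\delta}\,\beta/g$.

\section{Characterization of the Sparse Covert Capacity}
\label{sec:main}

Our main theorem is the following.

\begin{theorem}[Exact capacity]
\label{thm:exact}
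Let $k\ge2$ be an integer such that
\begin{align}
\label{eq:cond}
\left(\frac{g^2}{4+g^2}+\frac1k\right)D_k\ \ge\ \beta+\ln81.
\end{align}
Then
\begin{align}
\label{eq:exact}
L(k)=\frac{\sqrt{2\delta}\,D_k}{\sqrt{\sum_{y=1}^kg^{2y}\binom ky^2}},
\end{align}
and on-off keying of $\ket k$ with photon counting achieves it. If \eqref{eq:cond} is strict, the pulse laws of every reliable covert sequence of brightness $k$ and rate $L(k)$ converge to the point mass at $k$.

If \eqref{eq:cond} holds for $k$, it holds for all larger integers. For every channel, it holds for all sufficiently large $k$. For every $\eta$, it holds for all $k\ge2$ when $\nb$ is sufficiently small.
\end{theorem}

We first reduce the converse to an inequality for Bob's relative entropy. We then bound what Bob can gain when the pulse law departs from $k$. Finally, we show that under \eqref{eq:cond} the added detectability offsets this gain.

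\subsection{Achievable Rates and a General Converse}

\begin{lemma}[Fock inputs]
\label{lem:fock}
The sequence $D_a$ is convex, with $D_0=0$ and $D_{a+1}-D_a\le\beta$. Moreover, $D_2>2D_1$ and $D_a\ge\beta a-1-\ln(1+a)$.
\end{lemma}

\begin{lemma}[Achievability]
\label{lem:ach}
Reliable covert codes of brightness $\ns$ approach the following rates.
\begin{enumerate}
\item[(a)] Fock pulses with photon counting give $\sqrt{2\delta/C(p)}\sum_ap(a)D_a$, for any finitely supported $p$ of mean $\ns$.
\item[(b)] Coherent pulses of energy $\ns$ and secret uniform phase give $\sqrt{2\delta}\,\beta\ns/\sqrt{I_0(2g\ns)-1}$, where $I_0(2x)=\sum_{y\ge0}x^{2y}/(y!)^2$ is the modified Bessel function.
\end{enumerate}
\end{lemma}

Appendices~\ref{ap:fock} and~\ref{ap:ach} prove these lemmas. For the converse, we equip the laws of finite mean with the norm $\sum_a(1+a)|p(a)|$.

\begin{lemma}[Converse]
\label{lem:conv}
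Let $U$ be a concave continuous function of such laws, bounded above on those of mean $\ns$. Suppose that, for all $m$ and all $m$-mode states $\hat\rho$ of finite energy,
\begin{align}
\label{eq:U}
D\big(\cB^{\otimes m}(\hat\rho)\,\big\|\,\hat\tau^{\otimes m}\big)\le\sum_{i=1}^mU(p_i).
\end{align}
Consider a reliable covert sequence of brightness $\ns$ and rate $R>0$. Every subsequence of its pulse laws has a limit point $p$ of mean $\ns$ such that $C(p)<\infty$ and
\begin{align}
R\le\sqrt{2\delta}\,U(p)/\sqrt{C(p)}.
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof idea]
The pulse law may vary with $n$, so a Taylor expansion for a fixed input does not suffice. We show that covertness prevents energy from escaping to large photon numbers, and then apply Fatou's lemma. Appendix~\ref{ap:conv} gives the full proof.
\end{IEEEproof}

\subsection{Output Entropy of Superpositions}

The next lemma is the main ingredient. It says that superposition lowers the output entropy by at most $\ln9$ nats per photon of deviation from $\ket k^{\otimes m}$. The constant does not depend on the channel, on $k$, or on the number of modes.

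\begin{lemma}[Superposition bound]
\label{lem:super}
For every integer $k\ge0$ and every $m$-mode state $\hat\rho$ of finite energy,
\begin{align}
\label{eq:super}
S\big(\cB^{\otimes m}(\hat\rho)\big)\ge\sum_{i=1}^m\sum_{a\ge0}p_i(a)\big(S_a-|a-k|\ln9\big).
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof idea]
By phase covariance, the input coherence $\ket{\mathbf a}\!\bra{\mathbf a'}$ contributes only to the output diagonal at offset $\mathbf a-\mathbf a'$. The output purity is therefore controlled by the autocorrelation of the input amplitudes, which is an $L^4$ norm on a torus. Hypercontractivity bounds this norm uniformly in $m$. Restricting to typical input-output pairs converts the purity bound into \eqref{eq:super}. Appendix~\ref{ap:super} gives the full proof.
\end{IEEEproof}

\subsection{Detectability Away from a Fock State}

We also need a quantitative form of \cite[Th.~1]{tan26}. Write $\Gamma=g^2/(4+g^2)$.

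\begin{lemma}[Linear growth of detectability]
\label{lem:growth}
Let $p$ have integer mean $k\ge2$, and let $\epsilon=\frac12\sum_ap(a)|a-k|$. Then
$\sqrt{C(p)}\ge(1+\Gamma\epsilon)\sqrt{C^*(k)}$.
\end{lemma}

This is proved in Appendix~\ref{ap:growth}.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:exact})]
Achievability is Lemma~\ref{lem:ach}(a) for the point mass at $k$. For the converse, \eqref{eq:identity} and Lemma~\ref{lem:super} give \eqref{eq:U} with the affine function
\begin{align}
U(p)=\sum_ap(a)\big(D_a+|a-k|\ln9\big).
\end{align}
Since $0\le D_a\le\beta a$, this function meets the other hypotheses of Lemma~\ref{lem:conv}.

Let $p$ have mean $k$. Then $(a-k)_+$ and $(k-a)_+$ have the same mean $\epsilon$. By Lemma~\ref{lem:fock}, $D_a\le D_k+\beta(a-k)$ for $a\ge k$, and $D_a\le aD_k/k$ for $a\le k$. Hence, by \eqref{eq:cond},
\begin{align}
\label{eq:gain}
U(p)\le D_k+\epsilon\left(\beta-\frac{D_k}{k}+\ln81\right)\le(1+\Gamma\epsilon)D_k.
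\end{align}
Lemma~\ref{lem:growth} now gives $U(p)/\sqrt{C(p)}\le D_k/\sqrt{C^*(k)}$, and Lemma~\ref{lem:conv} yields \eqref{eq:exact}.

If \eqref{eq:cond} is strict, the last step of \eqref{eq:gain} is strict unless $\epsilon=0$. At rate $L(k)$, every subsequence of pulse laws thus has the point mass at $k$ as a limit point, which proves convergence.

Finally, $D_k$ and $D_k/k$ are nondecreasing and $D_k\to\infty$, by Lemma~\ref{lem:fock}. So \eqref{eq:cond} holds exactly for the integers beyond some threshold. As $\nb\to0$, we have $\Gamma\to1$, $\beta\to\infty$, and $D_2=2\beta-\mathcal O(1)$. The left side of \eqref{eq:cond} at $k=2$ is then $(3-o(1))\beta$, which exceeds the right side.
\end{IEEEproof}

For example, take $\eta=0.6$ and $\nb\le0.005$. Then $\beta>3.72$ and $\Gamma>0.92$. Also $S_2<1.52$, because the geometric law maximizes entropy at a given mean. Therefore
\[
(\Gamma+\tfrac12)D_2-\beta\ge\Gamma(2\beta-1.52)-0.76>4.6>\ln81,
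\]
and \eqref{eq:exact} holds for every $k\ge2$.

\section{Impact on Classical and Low-Brightness Signaling}
\label{sec:impact}

\subsection{Classical Light Is Exponentially Worse at High Brightness}

\begin{theorem}[Capacity of classical light]
\label{thm:classical}
For every $\ns>0$,
\begin{align}
\label{eq:cl}
\Lcl(\ns)=L_0\,\frac{g\ns}{\sqrt{I_0(2g\ns)-1}},
\end{align}
whereas
\begin{align}
\label{eq:sandwich}
\beta\ns-1-\ln(1+\ns)\le\sqrt{\frac{C^*(\ns)}{2\delta}}\;L(\ns)\le\beta\ns.
\end{align}
Consequently, for a fixed channel and $\ns\to\infty$,
\begin{align}
\label{eq:gap}
\ln\frac{L(\ns)}{\Lcl(\ns)}=\big(g-\ln(1+g)\big)\ns+\mathcal O(\ln\ns).
\end{align}
\end{theorem}

\begin{IEEEproof}
The minimum-output-entropy theorem \cite{ghg15} states that $S(\cB^{\otimes m}(\hat\rho))\ge mS_0$. By \eqref{eq:identity}, Lemma~\ref{lem:conv} applies with $U=\beta\mu_1$. This gives the upper bound in \eqref{eq:sandwich}. The lower bound follows from Lemma~\ref{lem:ach}(a) for the two-point law, Lemma~\ref{lem:fock}, and Jensen's inequality.

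For classical light, the pulse laws are Poisson mixtures. Their mixing laws have mean $\ns$ and are thus tight. So the limit point $p$ in Lemma~\ref{lem:conv} is also a Poisson mixture. Its mixing variable $X$ has the same mean $\ns$ as $p$. Hence $\mu_y(p)=\E[X^y]/y!\ge\ns^y/y!$, and $C(p)\ge I_0(2g\ns)-1$. The resulting converse matches Lemma~\ref{lem:ach}(b), which proves \eqref{eq:cl}.

The binomial theorem and the Cauchy--Schwarz inequality give
\[
(1+g)^{2k}/(k+1)\le1+C^*(k)\le(1+g)^{2k}.
\]
Since $C^*$ is increasing and $\ln I_0(2x)=2x+\mathcal O(\ln x)$, we obtain \eqref{eq:gap}.
\end{IEEEproof}

The gap can be large even for two photons. At $\eta=0.6$ and $\nb=0.005$, \eqref{eq:exact} and \eqref{eq:cl} give $L(2)/\Lcl(2)>8000$.

Theorem~\ref{thm:classical} also shows that Theorem~\ref{thm:exact} needs a channel-dependent hypothesis. Fix $k$ and $\eta$, and let $\nb\to\infty$. Then $g\to0$, so $\Lcl(k)/L_0\to1$. Bounding $D_k$ by the $\chi^2$-divergence, which is \eqref{eq:C} with $\eta$ and $1-\eta$ exchanged, gives $D_k=\mathcal O(\nb^{-2})$. The right side of \eqref{eq:exact} is then at most $L_0D_k/(\beta k)=o(L_0)$.

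\subsection{The Cost of Sparsity in the Low-Brightness Regime}

\begin{theorem}[Dim pulses]
\label{thm:dim}
The function $L$ is nonincreasing. For a fixed channel and $\ns\to0$,
\begin{align}
\label{eq:dim}
L(\ns)=L_0\left(1-\frac{g^2\ns^2}{8}+\mathcal O(\ns^3)\right),
\end{align}
and coherent pulses attain this expansion. In particular, $L(\ns)<L_0$ for every $\ns>0$. For every $\ns\le1$, the capacity $L(\ns)$ strictly exceeds the rate $\sqrt{2\delta}\,D_1/g$ of single-photon on-off keying.
\end{theorem}

By \eqref{eq:C}, improving on \eqref{eq:dim} would require suppressing two-photon events. The next lemma shows that this produces output entropy, even when the pulses are entangled. For a law $p$, let $q$ be the photon-number law after the pure-loss channel $\mathcal L$. Define
\begin{align}
A(p)=\Big(q(1)-\sqrt{2q(2)}\Big)_+,\qquad c=\frac{\nu(1+\nu)}{(1+2\nu)^3}.
\end{align}
Both $A$ and $A^2$ are convex and continuous.

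\begin{lemma}[Entropy cost of antibunching]
\label{lem:anti}
Every $m$-mode state $\hat\rho$ of finite energy satisfies
\[
S\big(\cB^{\otimes m}(\hat\rho)\big)\ge mS_0+c\sum_{i=1}^mA(p_i)^2.
\]
\end{lemma}

This is proved in Appendix~\ref{ap:anti}.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:dim})]
Covert codes of fixed brightness have $\E|\cJ|=\mathcal O(\sqrt n)$, as shown in Appendix~\ref{ap:conv}. We can therefore use the key to declare additional vacuum modes active at random. For large $n$, this lowers the brightness to any prescribed positive value without changing the codewords. Thus $L$ is nonincreasing.

Write $x=\ns$. Expanding \eqref{eq:cl} gives $\Lcl(x)/L_0=1-g^2x^2/8+\mathcal O(x^4)$. For the converse, \eqref{eq:identity} and Lemma~\ref{lem:anti} let us apply Lemma~\ref{lem:conv} with $U=\beta\mu_1-cA^2$. Let $p$ be the resulting limit point, and set
\[
u=\min\big\{1,\sqrt{2\mu_2(p)}/x\big\},\qquad v=(1-u-x)_+.
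\]
The law $q$ has $\mu_1(q)=tx$ and $\mu_2(q)=t^2\mu_2(p)$. For integers $j\ge0$, we have $\mathbf 1\{j=1\}\ge j-2\binom j2$ and $\mathbf 1\{j=2\}\le\binom j2$. Thus $q(1)\ge tx-2t^2\mu_2(p)$ and $q(2)\le t^2\mu_2(p)$. This gives $A(p)\ge txv$ when $u<1$, and that bound is trivial when $u=1$.

Keeping two terms of \eqref{eq:C} and putting $c_1=ct^2/\beta$, we get
\[
\frac R{L_0}\le\frac{1-c_1xv^2}{\sqrt{1+g^2u^4x^2/4}}.
\]
Now use $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, and $u^4\ge1-4(1-u)\ge1-4x-4v$. Then
\[
\ln\frac R{L_0}\le-\frac{g^2x^2}{8}+\frac{g^2x^3}{2}+\frac{g^4x^4}{64}+\left(\frac{g^2x^2v}{2}-c_1xv^2\right).
\]
The last bracket is at most $g^4x^3/(16c_1)$. This proves \eqref{eq:dim}, and monotonicity gives $L<L_0$ everywhere.

Finally, apply Lemma~\ref{lem:ach}(a) to the law $(\epsilon,1-2\epsilon,\epsilon)$ on $\{0,1,2\}$:
\[
L(1)\ge\sqrt{2\delta}\;\frac{D_1+\epsilon(D_2-2D_1)}{g\sqrt{1+g^2\epsilon^2}}.
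\]
Since $D_2>2D_1$, this exceeds $\sqrt{2\delta}\,D_1/g$ for small $\epsilon>0$. Monotonicity extends the inequality to all $\ns\le1$.
\end{IEEEproof}

Both communication schemes of \cite{tan26} are therefore strictly suboptimal. By convexity of relative entropy, their on-off rate is at most $\sqrt{2\delta}\,D_1/g$. Their Gaussian scheme conveys less than $\beta\ns$ per pulse and has $C=\sum_{y\ge1}(g\ns)^{2y}$, so its rate is below \eqref{eq:cl}.

\section{Conclusion}
\label{sec:conclusion}

At integer brightness $k\ge2$ satisfying \eqref{eq:cond}, no sparse code improves on Fock pulses and photon counting. At low brightness, coherent pulses are optimal through second order. We have not found the exact capacity at non-integer brightness or below the threshold \eqref{eq:cond}, where we have only bounds, and we do not claim that the threshold is sharp. We also leave open the required key size and the corresponding questions for sensing.

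\appendices

\section{Proof of Lemma~\ref{lem:fock}}
\label{ap:fock}

By $\cB=\cA\circ\mathcal L$ and \eqref{eq:pgf}, $P(\cdot|a)$ is the law of a sum $Y_0+Y_1+\dots+Y_a$ of independent variables. Here $Y_0$ is geometric with mean $\nu$. Each $Y_i$ with $i\ge1$ is zero with probability $1-t$, and is otherwise distributed as $1+Y_0$. As in \cite{kv83},
\[
S_{a+1}-S_a=I(Y_1;\,Y_0+\dots+Y_{a+1}).
\]
This is nonnegative, and it is nonincreasing in $a$ by data processing. Hence $D_a=\beta a+S_0-S_a$ is convex, with increments at most $\beta$.

Next, $D_2-2D_1=I(Y_1;\,Y_0+Y_1\mid Y_0+Y_1+Y_2)$. Given $Y_0+Y_1+Y_2=1$, the pair $(Y_1,Y_0+Y_1)$ takes the values $(0,0)$ and $(1,1)$ with positive probability, but never $(1,0)$. So this conditional mutual information is positive.

Finally, a law of mean $x$ on the nonnegative integers has entropy at most $1+\ln(1+x)$. Since $P(\cdot|a)$ has mean $\nu+\eta a$ and $S_0\ge\ln(1+\nu)$, we obtain $S_a-S_0\le1+\ln(1+a)$.

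\section{Proof of Lemma~\ref{lem:ach}}
\label{ap:ach}

In case (a), a pulse is $\ket a$ with probability $p(a)$, and we put $d=\sum_ap(a)D_a$. In case (b), the average pulse is Fock-diagonal with a Poisson law $p$. Then $C(p)=I_0(2g\ns)-1$, and we put $d=\beta\ns$.

The key is a random codebook. Each mode of each codeword independently carries a random pulse with probability $\alpha$, where $n\alpha^2C(p)=2\delta(1-\alpha)$. The brightness is $\ns$. The function $\varphi(x)=(1+x)\ln(1+x)-x$ satisfies $\varphi(x)\le x^2/(2(1-\alpha))$ for $x\ge-\alpha$. So Willie's relative entropy is
\[
n\sum_\ell\lambda_\ell\,\varphi\!\left(\alpha\Big(\frac{Q_p(\ell)}{\lambda_\ell}-1\Big)\right)\le\frac{n\alpha^2C(p)}{2(1-\alpha)}=\delta.
\]

Let $\hat\sigma_{\mathbf x}$ be Bob's state for the codeword $\mathbf x$. Its average $\bar\sigma$ is a Fock-diagonal product state. Identity \eqref{eq:C}, with $\eta$ and $1-\eta$ exchanged, gives
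\[
\tr\big[\bar\sigma^2(\hat\tau^{\otimes n})^{-1}\big]=\big(1+\mathcal O(\alpha^2)\big)^n=\mathcal O(1).
\]
Let $\Pi$ project onto the Fock strings on which $\bar\sigma\le n\hat\tau^{\otimes n}$. By Markov's inequality, $\tr[\Pi\bar\sigma]\to1$.

Fix $\epsilon\in(0,1)$ and put $\gamma=(1-\epsilon)n\alpha d$. We construct projectors $T_{\mathbf x}$ with
\[
\tr[T_{\mathbf x}\hat\tau^{\otimes n}]\le e^{-\gamma},\qquad\E\tr[T_{\mathbf x}\hat\sigma_{\mathbf x}]\to1.
\]

In case (a), $T_{\mathbf x}$ tests whether $\sum_i\ln[P(\ell_i|x_i)/P(\ell_i|0)]\ge\gamma$. Markov's inequality gives the first property. For the transmitted random codeword, the sum has mean $n\alpha d$ and variance $\mathcal O(n\alpha)$, which gives the second.

In case (b), a passive linear-optical unitary gathers Bob's entire displacement into one mode and leaves $\hat\tau^{\otimes n}$ invariant. Let $T_{\mathbf x}$ test whether that mode holds at least $(1-\epsilon)\eta\ns n\alpha$ photons. The geometric tail of $\hat\tau$ gives the first property. For the transmitted random codeword, the count has mean $\nu+\eta\ns n\alpha$ and variance $\mathcal O(n\alpha)$, which gives the second.

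Bob uses the square-root measurement built from the operators $\Pi T_{\mathbf x}\Pi$. By the Hayashi--Nagaoka inequality \cite[Lemma~2]{hn03}, his average error probability is at most
\[
2\,\E\tr\big[\hat\sigma_{\mathbf x}(1-\Pi T_{\mathbf x}\Pi)\big]+4|\cM|\,\E\tr\big[\bar\sigma\,\Pi T_{\mathbf x}\Pi\big].
\]
The first term vanishes by the gentle-measurement lemma. The second is at most $4|\cM|ne^{-\gamma}$, since $\Pi\bar\sigma\Pi\le n\hat\tau^{\otimes n}$. Taking $|\cM|=\lceil e^\gamma/n^2\rceil$ gives the rate $(1-\epsilon)d\sqrt{2\delta/C(p)}$. In case (a), all these operators are Fock-diagonal, so photon counting suffices.

\section{Proof of Lemma~\ref{lem:conv}}
\label{ap:conv}

Let $p^{(n)}$ be the pulse law, and put $\alpha=\E|\cJ|/n$ and $s_n=\alpha\sqrt n$. For each key, the Holevo information is at most the average relative entropy of Bob's state to $\hat\tau^{\otimes n}$. Inactive modes contribute nothing to that relative entropy. Fano's inequality, \eqref{eq:U}, and the concavity of $U$ therefore give
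\begin{align}
\label{eq:fano}
(1-o(1))\ln|\cM|\le\ln2+\sqrt n\,s_n\,U(p^{(n)}).
\end{align}

Write $Q_n=Q_{p^{(n)}}$ and $r_n(\ell)=Q_n(\ell)/\lambda_\ell-1$. If Willie counts photons in every mode, the average of his single-mode laws is $(1-\alpha)\lambda+\alpha Q_n$. Relative entropy is monotone under measurement, superadditive against a product reference, and convex. Hence \eqref{eq:covert} implies
\begin{align}
\label{eq:single}
n\sum_\ell\lambda_\ell\,\varphi\big(\alpha r_n(\ell)\big)\le\delta,
\end{align}
where $\varphi(x)=(1+x)\ln(1+x)-x\ge0$.

For $x\ge-1$ and real $\theta$, convex duality gives $\theta x\le\varphi(x)+e^\theta-1-\theta$. Fix $T>0$ and $\ell_0\ge0$. Take $x=\alpha r_n(\ell)$ and $\theta=T\ell/\sqrt n$, multiply by $n\lambda_\ell$, and sum over $\ell\ge\ell_0$. Since $\lambda$ is geometric, \eqref{eq:single} and dominated convergence give
\begin{align}
\label{eq:tail}
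Ts_n\sum_{\ell\ge\ell_0}\ell\big(Q_n(\ell)-\lambda_\ell\big)\le\delta+\frac{T^2}{2}\sum_{\ell\ge\ell_0}\ell^2\lambda_\ell+o(1).
\end{align}
For $\ell_0=0$, the left side is $Ts_n(1-\eta)\ns$. Thus $s_n$ is bounded.

The laws $p^{(n)}$ have a common mean, so they are tight. From the given subsequence, extract one along which $s_n\to s$ and $p^{(n)}$ converges pointwise to a law $p$. Then $Q_n\to Q_p$ pointwise. Also $s>0$, by \eqref{eq:fano} and $R>0$. Divide \eqref{eq:tail} by $Ts_n$, and let $n$, then $\ell_0$, then $T$ tend to infinity. This gives
\[
\lim_{\ell_0\to\infty}\limsup_n\sum_{\ell\ge\ell_0}\ell\,Q_n(\ell)=0.
\]
So $Q_p$ has the same mean $\eta\nb+(1-\eta)\ns$ as each $Q_n$, and hence $p$ has mean $\ns$. By Scheff\'e's lemma, $\sum_a(1+a)|p^{(n)}(a)-p(a)|\to0$.

Now \eqref{eq:fano} gives $R\le sU(p)$. Fatou's lemma applied to \eqref{eq:single} gives $s^2C(p)/2\le\delta$. Together these prove the lemma.

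\section{Proof of Lemma~\ref{lem:super}}
\label{ap:super}

Weissler \cite{weissler80} proved that the Poisson operator $e^{ij\theta}\mapsto r^{|j|}e^{ij\theta}$ is a contraction from $L^p$ to $L^q$ of the circle with normalized measure, whenever $1<p<q<\infty$ and $0\le r\le\sqrt{(p-1)/(q-1)}$. Tensor powers of such a contraction are contractions, by Minkowski's integral inequality. We take $p=2$, $q=4$, and $r=3^{-1/2}$. Write $|\mathbf a-k|=\sum_i|a_i-k|$ for $\mathbf a\in\mathbb Z^m$. After shifting frequencies by $k$, Parseval's identity gives the following statement. If $\sum_{\mathbf a}|\psi_{\mathbf a}|^2=1$ and $f_{\mathbf a}=3^{-|\mathbf a-k|/2}|\psi_{\mathbf a}|$, then
\begin{align}
\label{eq:hyper}
\sum_{\mathbf d\in\mathbb Z^m}\Big(\sum_{\mathbf a}f_{\mathbf a+\mathbf d}f_{\mathbf a}\Big)^2
=\Big\|\sum_{\mathbf a}f_{\mathbf a}e^{i\mathbf a\cdot\boldsymbol\theta}\Big\|_4^4\le1.
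\end{align}

Entropy is concave and the right side of \eqref{eq:super} is affine in $\hat\rho$. So it suffices to treat a pure input $\ket\psi=\sum_{\mathbf a}\psi_{\mathbf a}\ket{\mathbf a}$ of finite energy. We set $\psi_{\mathbf a}=0$ when some $a_i<0$. Let $\hat\sigma$ be Bob's output, which has finite entropy.

\emph{Step 1: Dilation.} Purify each thermal mode by a two-mode squeezed vacuum with a mode $E'$. This gives an isometry $V$ from Alice's modes to Bob's modes and the environment $WE'$, with
\[
V\ket{\mathbf a}=\sum_{\boldsymbol\ell}\ket{\boldsymbol\ell}\ket{e_{\mathbf a,\boldsymbol\ell}},\qquad
\|e_{\mathbf a,\boldsymbol\ell}\|^2=P(\boldsymbol\ell|\mathbf a):=\prod_iP(\ell_i|a_i).
\]
Beam splitters conserve photons. Hence $e_{\mathbf a,\boldsymbol\ell}$ lies in the eigenspace of $\hat N_{W_i}-\hat N_{E'_i}$ with eigenvalue $a_i-\ell_i$, for each $i$. It follows that
\begin{align}
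\label{eq:charge}
\braket{e_{\mathbf a',\boldsymbol\ell'}|e_{\mathbf a,\boldsymbol\ell}}=0
\quad\text{unless}\quad\boldsymbol\ell-\boldsymbol\ell'=\mathbf a-\mathbf a'.
\end{align}
In particular, the vectors $\ket{\boldsymbol\ell}\ket{e_{\mathbf a,\boldsymbol\ell}}$ are mutually orthogonal.

\emph{Step 2: Truncation.} Give $(\mathbf a,\boldsymbol\ell)$ the law $|\psi_{\mathbf a}|^2P(\boldsymbol\ell|\mathbf a)$, and set
\[
Z=-\ln P(\boldsymbol\ell|\mathbf a)-|\mathbf a-k|\ln9.
\]
Then $Z$ is integrable, and $\E Z$ is the right side of \eqref{eq:super}. For real $w$, define
\[
\ket{v_{\mathbf a}}=\sum_{\boldsymbol\ell:\,Z\ge w}\ket{\boldsymbol\ell}\ket{e_{\mathbf a,\boldsymbol\ell}},\qquad
\ket\Phi=\sum_{\mathbf a}\psi_{\mathbf a}\ket{v_{\mathbf a}}.
\]
By orthogonality, $\|V\psi-\Phi\|^2=\Pr[Z<w]$. Let $P'_{\mathbf a}(\boldsymbol\ell)=P(\boldsymbol\ell|\mathbf a)\mathbf 1\{Z\ge w\}$. Its entries sum to at most one, so
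\begin{align}
\label{eq:flat}
\|P'_{\mathbf a}\|_2^2\le\sup_{\boldsymbol\ell}P'_{\mathbf a}(\boldsymbol\ell)\le e^{-w}9^{-|\mathbf a-k|}.
\end{align}

\emph{Step 3: Purity.} Let $X_{\mathbf a\mathbf a'}=\tr_{WE'}\ket{v_{\mathbf a}}\!\bra{v_{\mathbf a'}}$. By \eqref{eq:charge}, its $(\boldsymbol\ell,\boldsymbol\ell')$ entry vanishes unless $\boldsymbol\ell-\boldsymbol\ell'=\mathbf a-\mathbf a'$. The squared modulus of that entry is at most $P'_{\mathbf a}(\boldsymbol\ell)P'_{\mathbf a'}(\boldsymbol\ell')$. By the Cauchy--Schwarz inequality and \eqref{eq:flat}, the Hilbert--Schmidt norm satisfies
\[
\|X_{\mathbf a\mathbf a'}\|_2^2\le\|P'_{\mathbf a}\|_2\,\|P'_{\mathbf a'}\|_2\le e^{-w}\,3^{-|\mathbf a-k|}\,3^{-|\mathbf a'-k|}.
\]
Operators $X_{\mathbf a\mathbf a'}$ with different offsets $\mathbf a-\mathbf a'$ are orthogonal. We apply the triangle inequality within each offset and then \eqref{eq:hyper}. For $X=\tr_{WE'}\ket\Phi\!\bra\Phi$, this gives
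\[
\|X\|_2^2\le e^{-w}\sum_{\mathbf d}\Big(\sum_{\mathbf a}f_{\mathbf a+\mathbf d}f_{\mathbf a}\Big)^2\le e^{-w}.
\]
Any projector $\Pi$ of rank $K$ on Bob's modes satisfies $\|\Pi\Phi\|^2=\tr[\Pi X]\le\sqrt K\|X\|_2$. Therefore
\begin{align}
\label{eq:oneshot}
\sqrt{\tr[\Pi\hat\sigma]}=\|\Pi V\psi\|\le(Ke^{-w})^{1/4}+\sqrt{\Pr[Z<w]}.
\end{align}

\emph{Step 4: Tensor powers.} Fix $\epsilon>0$. Apply \eqref{eq:oneshot} to the $mM$-mode input $\psi^{\otimes M}$, with $w=M(\E Z-\epsilon)$. The variable $Z$ becomes a sum of $M$ independent copies, so the last term vanishes as $M\to\infty$.

Let $\Pi$ project onto the eigenvectors of $\hat\sigma^{\otimes M}$ with eigenvalue at least $e^{-M(S(\hat\sigma)+\epsilon)}$. Then $K\le e^{M(S(\hat\sigma)+\epsilon)}$, and the left side of \eqref{eq:oneshot} tends to $1$ by the law of large numbers. This forces $S(\hat\sigma)+\epsilon\ge\E Z-\epsilon$. Letting $\epsilon\to0$ completes the proof.

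\section{Proof of Lemma~\ref{lem:growth}}
\label{ap:growth}

Define the convex sequence $F(a)=\sum_{y=1}^kg^{2y}\binom ky\binom ay$, for which $F(k)=C^*(k)$. Put $\Delta=F(k+1)-2F(k)+F(k-1)$. Convexity gives
\[
F(a)\ge F(k)+\big(F(k+1)-F(k)\big)(a-k)_+-\big(F(k)-F(k-1)\big)(k-a)_+.
\]
Both $(a-k)_+$ and $(k-a)_+$ have mean $\epsilon$ under $p$. By \eqref{eq:C} and the Cauchy--Schwarz inequality,
\[
\sqrt{C^*(k)\,C(p)}\ge\sum_ap(a)F(a)\ge C^*(k)+\epsilon\Delta.
\]
It remains to show that $\Delta\ge\Gamma C^*(k)$.

We have $C^*(k)=\sum_{y=1}^kw_y$ and, by Pascal's identity, $\Delta=\sum_{y=1}^kv_y$, where
\[
w_y=g^{2y}\binom ky^2,\qquad v_y=g^{2y}\binom ky\binom{k-1}{y-2},\qquad v_1=v_{k+1}=0.
\]
For $1\le y\le k$ and $j=k-y$,
\[
\frac{v_y+4g^{-2}v_{y+1}}{w_y}=\frac1k\left[\frac{y(y-1)}{j+1}+\frac{4yj}{y+1}\right].
\]
The bracket equals $k(k-1)$ if $j=0$. It is at least $y-1+2j$ if $1\le j<y$, and at least $2j$ if $j\ge y$. In each case it is at least $k$. Summing over $y$ gives $(1+4g^{-2})\Delta\ge C^*(k)$, as required.

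\section{Proof of Lemma~\ref{lem:anti}}
\label{ap:anti}

Let $h(q)=S_0+c\big(q(1)-\sqrt{2q(2)}\big)_+^2$, a convex function of the law $q$. Since $\cB=\cA\circ\mathcal L$, it suffices to prove
\begin{align}
\label{eq:amp}
S\big(\cA^{\otimes m}(\hat\omega)\big)\ge\sum_{i=1}^mh(q_i)
\end{align}
for every finite-energy state $\hat\omega$ with single-mode photon-number laws $q_i$.

\emph{Step 1: One pure mode.} Let $\ket\xi=\sum_j\xi_j\ket j$ and $\hat\sigma=\cA(\ket\xi\!\bra\xi)$. The majorization theorem \cite[Prop.~1 and its proof]{mari14} gives $\tr f(\hat\sigma)\ge\tr f(\hat\tau)$ for every nonnegative strictly concave $f$ on $[0,1]$. Taking $f(x)=-x\ln x+x^2/2$, we get
\begin{align}
\label{eq:maj}
S(\hat\sigma)-S_0\ge\tfrac12\big(\tr\hat\tau^2-\tr\hat\sigma^2\big).
\end{align}

The swap of two modes is the photon-number parity of their difference mode $(\hat a_1-\hat a_2)/\sqrt2$. Also, $\cA\otimes\cA$ commutes with a balanced beam splitter. Let $J$ be the photon number of the difference mode in the state $\xi\otimes\xi$. Then \eqref{eq:pgf} at $z=-1$ gives $\tr\hat\sigma^2=\E[(-1)^J(1+2\nu)^{-J-1}]$, while $\tr\hat\tau^2=(1+2\nu)^{-1}$. Every value of $J$ contributes nonnegatively to the difference. Keeping only $J=2$ gives
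\[
\tr\hat\tau^2-\tr\hat\sigma^2\ge4c\Pr[J=2].
\]
The state with two photons in the difference mode and none in the sum mode is $(\ket{2,0}+\ket{0,2})/2-\ket{1,1}/\sqrt2$. Hence, with $q(j)=|\xi_j|^2$,
\[
\Pr[J=2]\ge\tfrac12\big|\xi_1^2-\sqrt2\,\xi_0\xi_2\big|^2\ge\tfrac12\Big(q(1)-\sqrt{2q(2)}\Big)_+^2.
\]
Together with \eqref{eq:maj}, this shows that $S(\hat\sigma)\ge h(q)$.

\emph{Step 2: The complementary channel.} The complement $\tilde\cA$ of the amplifier heterodynes its input and, on outcome $z$, prepares the coherent state $\ket{\sqrt\nu\,\bar z}$. We prove \eqref{eq:amp} with $\tilde\cA$ in place of $\cA$ by induction on $m$, following Shor's argument for entanglement-breaking channels \cite{shor02}.

Complementary channels have equal output entropies on pure inputs. So the case $m=1$ follows from Step~1, the concavity of entropy, and the convexity of $h$.

For $m>1$, let $\hat\omega_z$ be the state of modes $2,\dots,m$ given the outcome $z$ on mode $1$. The first output is prepared from $z$ alone. Its mutual information with the other outputs is therefore at most that of $z$. All the entropies involved are finite, so this inequality rearranges to
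\[
S\big(\tilde\cA^{\otimes m}(\hat\omega)\big)\ge S\big(\tilde\cA(\hat\omega_1)\big)+\E_z\,S\big(\tilde\cA^{\otimes(m-1)}(\hat\omega_z)\big),
\]
where $\hat\omega_1$ is the marginal of mode $1$. The states $\hat\omega_z$ almost surely have finite energy, and they average to the marginal of $\hat\omega$ on modes $2,\dots,m$. The induction hypothesis and the convexity of $h$ bound the right side below by $\sum_ih(q_i)$.

\emph{Step 3: The amplifier.} By complementarity, Step~2 gives \eqref{eq:amp} for pure $\hat\omega$. The concavity of entropy and the convexity of $h$ extend it to mixed states.

\end{document}
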